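# Lower Bounds on the AU-Dimension of Multivariate Polynomials and Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergadano, Bshouty and Varricchio learn a function of $n$ variables by writing it as a product of $n$ different $m\times m$ matrices, one for each variable, and merging these into a multiplicity automaton of dimension $(n+1)m$. We determine how much of the factor $n+1$ can be saved when the automaton may take arbitrary values on words of other lengths. Dimension $\lfloor n/2\rfloor m+1$ always suffices. Over every field, if the variables range over at least $\max(n,m)$ values, there are explicit functions that need dimension at least $(n-1)m/3$. In the boolean domain, for $m\le 2^{n/3}$, there is an XOR of $m$ terms that needs dimension $\Omega(nm/\log n)$. We also give a decision tree over $\{1,\ldots,n\}$, with $O(n)$ "less than" conditions, whose AU-dimension is $\Theta(n^2)$. The lower bounds are unconditional. They follow from a rank inequality for matrix products, which we prove with Harder–Narasimhan filtrations.

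**Keywords:** Multiplicity Automata, AU-Dimension, Lower Bounds, Multivariate Polynomials, Decision Trees, Computational Learning Theory.

## 1 Introduction

Multiplicity automata are learnable from substitution and equivalence queries [4], and many other learning results rest on this fact. Bergadano, Bshouty and Varricchio [3] apply it to the XOR of terms, to multivariate polynomials and to several kinds of decision trees. In each case the target is written as

$$f(x_1,\ldots,x_n)=(A_1(x_1)\cdots A_n(x_n))_{1,1},$$

with a separate matrix for each variable. The least possible size of these matrices is $\mathbf{AUdim}^\star(f)$. An automaton has to use the same matrix in every position:

$$f(x_1,\ldots,x_n)=\lambda A(x_1)\cdots A(x_n)\gamma .$$

The least possible size of $A$ is $\mathbf{AUdim}(f)$. The two are linked by [3, Lemma 3], which states that

$$\mathbf{AUdim}(f)\le (n+1)\,\mathbf{AUdim}^\star(f).$$

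In this paper we ask how far this inequality can be improved. Its proof gives every position its own set of states. But the learning problem involves only words of length $n$, so an automaton could reuse states at different positions and produce arbitrary values at other lengths. Our definition of $\mathbf{AUdim}(f)$ allows this.

The usual method does not rule out such savings. The dimension of a function defined on all words is the rank of its Hankel matrix (see [2]). If $f$ is extended by zero, this rank is the sum of the ranks of $f$ at the $n+1$ cuts, as in Nisan [10]. When the extension is free, each row and column of the Hankel matrix meets at most one block of known entries. Each such block has rank at most $m=\mathbf{AUdim}^\star(f)$.

Two other standard arguments give partial answers. Counting parameters gives a bound of order $m\sqrt n$ for non-explicit functions. The Amitsur–Levitzki identity [1] gives a bound of about $n/2$ over large domains, and this bound does not grow with $m$.

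The closest earlier work we know concerns constant $m$. Shallit and Wang [12], and Hyde and Kjos-Hanssen [7], study deterministic and nondeterministic automata that single out one word of a given length. The same factor $n$ arises when a matrix product state is made independent of the site [11]. There, in a model that uses the trace, lower bounds that are fractional powers of $n$ are known for a state of constant width [9, 11].

We show that a factor of two can be saved, and that asymptotically no more than a factor of three can.

- Every $f$ satisfies $\mathbf{AUdim}(f)\le\lfloor n/2\rfloor\,\mathbf{AUdim}^\star(f)+1$.
- Over every field, and every domain with at least $\max(n,m)$ elements, there is an explicit $f$ with $\mathbf{AUdim}^\star(f)\le m$ and $\mathbf{AUdim}(f)\ge (n-1)m/3$.

The hard functions lie in the classes learned in [3]. For $n\ge3$ we prove the following.

- Every sum of $m$ products $p_{1j}(x_1)\cdots p_{nj}(x_n)$ whose $nm$ factors are linearly independent has AU-dimension $\Theta(nm)$, in every order of the variables.
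- For $m\le 2^{n/3}$, some XOR of $m$ terms has AU-dimension $\Omega(nm/\log n)$ over every field.
- Some decision tree over $[n]=\{1,\ldots,n\}$ with at most $5n$ "less than" conditions has AU-dimension $\Theta(n^2)$ over every field.

We leave open the exact constant, which lies between $1/3$ and $1/2$, and the factor $\log n$ in the boolean domain.

The upper bound applies to matrices the folded path that Hyde used for a single word [7]. For the lower bounds we attach two nested subspaces to each position, and we show that the quotients belonging to different positions cannot overlap much. The overlap is measured by the filtration of Harder and Narasimhan [6], in the form for vector spaces used by Faltings and Wüstholz [5].

Section 2 contains the definitions, the upper bound and two lemmas on subspaces. Section 3 proves the rank inequality and applies it to polynomials and to the XOR of terms. Section 4 treats decision trees.

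## 2 Matrix Representations at a Fixed Length

Let $\mathcal K$ be a field and let $\mathcal J$ be a finite domain. For a map $A$ from an alphabet to $\mathcal K^{M\times M}$ and a word $v=v_1\cdots v_t$, we write $A(v)=A(v_1)\cdots A(v_t)$. The empty word gives the identity matrix.

Let $f:\mathcal J^n\to\mathcal K$. Then $\mathbf{AUdim}(f)$ is the least $M$ for which there are a map $A:\mathcal J\to\mathcal K^{M\times M}$, a row $\lambda$ and a column $\gamma$ with

$$f(v)=\lambda A(v)\gamma\qquad\text{for all }v\in\mathcal J^n .$$

No condition is placed on other lengths. A lower bound on $\mathbf{AUdim}(f)$ therefore holds for every extension of $f$ to all words.

As in [3], $\mathbf{AUdim}^\star(f)$ is the least $m$ for which $f=(A_1(x_1)\cdots A_n(x_n))_{1,1}$ with maps $A_t:\mathcal J\to\mathcal K^{m\times m}$. A *$\mathcal K$-monomial* is a product $p_1(x_1)\cdots p_n(x_n)$ of functions of one variable. A sum of $m$ $\mathcal K$-monomials is the product of a row, diagonal $m\times m$ matrices and a column, so its $\mathbf{AUdim}^\star$ is at most $m$.

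We write $I_{[P]}$ for the function that is $1$ when $P$ holds and $0$ otherwise.

**Lemma 1.** *For every $f:\mathcal J^n\to\mathcal K$,*

$$\mathbf{AUdim}(f)\le\lfloor n/2\rfloor\,\mathbf{AUdim}^\star(f)+1 .$$

**Proof.** Let $f=(A_1(x_1)\cdots A_n(x_n))_{1,1}$ with $m\times m$ matrices. Replace $A_1$ by its first row. If $n$ is odd, also replace $A_n$ by its first column. Put $h=\lfloor n/2\rfloor$ and $b(t)=\min(t,2h+1-t)$ for $0\le t\le n$.

We build a block matrix $A(x)$ with blocks numbered $0,\ldots,h$. Block $0$ has size $1$ and the others have size $m$. For $t=1,\ldots,n$, put $A_t(x)$ in position $(b(t-1),b(t))$, and put zero elsewhere. These positions are distinct. Each joins two neighbouring blocks, except for one loop at $h$. Let $\lambda$ be the unit vector of block $0$, and let $\gamma$ be the first unit vector of block $b(n)$.

Now $\lambda A(x_1)\cdots A(x_n)\gamma$ is a sum over the walks of length $n$ from $0$ to $b(n)$. Since $n+b(n)=2h+1$ is odd, every such walk uses the loop. A walk that uses the loop has length at least $h+1+(h-b(n))=n$, with equality only for $b(0),\ldots,b(n)$. This walk contributes $f(x_1,\ldots,x_n)$. □

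We now turn to the tools for the lower bound. Let $E=\mathcal K^M$ be the space of row vectors, and let $\mathbf S=(S_0,\ldots,S_\ell)$ be a list of subspaces of $E$. The *degree* of a subspace $X\subseteq E$ is

$$\deg_{\mathbf S}(X)=\sum_{t=0}^{\ell}\dim(X\cap S_t).$$

For real $\theta$, let $\mathbf S[\theta]$ be a subspace of least dimension among those that maximize

$$\deg_{\mathbf S}(X)-\theta\dim X .$$

These subspaces form the Harder–Narasimhan filtration of $\mathbf S$. The next two lemmas are versions of its standard properties [5, 6]. We include their proofs.

**Lemma 2.** *There are real numbers $\ell+1\ge s_1\ge\cdots\ge s_M\ge0$, called the slopes of $\mathbf S$, such that*

1. *$s_1+\cdots+s_M=\sum_t\dim S_t$;*
2. *$\deg_{\mathbf S}(X)\le s_1+\cdots+s_{\dim X}$ for every subspace $X$;*
3. *$\dim\mathbf S[\theta]=|\{i:s_i>\theta\}|$, and equality holds in (2) for $X=\mathbf S[\theta]$.*

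**Proof.** Let $d(j)$ be the largest degree of a subspace of dimension $j$. Let $P$ be the least concave function on $[0,M]$ with $P(j)\ge d(j)$ for $j=0,\ldots,M$. Put $s_i=P(i)-P(i-1)$. The graph of $P$ is a polygonal line, and $P=d$ at its ends and corners. This gives (1) and (2). Since $d(j)\le(\ell+1)j$ and $d(j)\le d(M)$, the slopes lie in $[0,\ell+1]$.

The least integer that maximizes $P(j)-\theta j$ is $j_0=|\{i:s_i>\theta\}|$. It is an end or a corner, so $P(j_0)=d(j_0)$. Hence $j_0$ is also the least integer that maximizes $d(j)-\theta j$. This gives (3). □

**Lemma 3.** *Let $\mathbf S$ and $\mathbf S'$ be lists of subspaces of $E$, and let $T\in\mathcal K^{M\times M}$. Suppose there is an injective map $t\mapsto t'$, defined on all but at most $c$ indices of $\mathbf S$, such that $S_tT\subseteq S'_{t'}$. Then for every $\theta$,*

$$\mathbf S[\theta]\,T\subseteq\mathbf S'[\theta-c].$$

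**Proof.** Put $X=\mathbf S[\theta]$ and $Y=\mathbf S'[\theta-c]$, and let

$$Z=\{x\in X:xT\in Y\},\qquad Y^+=Y+XT .$$

The map $T$ induces an isomorphism from $X/Z$ to $Y^+/Y$. Let $e$ be their common dimension, and suppose that $e>0$. Since $Z$ has smaller dimension than $X$, it is not a maximizer. Thus

$$\deg_{\mathbf S}(X)-\deg_{\mathbf S}(Z)>\theta e .$$

The index $t$ contributes the dimension of $(X\cap S_t)/(Z\cap S_t)$ to the left side, and this is at most $e$. When $t'$ is defined, $T$ maps this quotient injectively into $(Y^+\cap S'_{t'})/(Y\cap S'_{t'})$. The indices for which $t'$ is not defined contribute at most $ce$ in total. Therefore

$$\deg_{\mathbf S'}(Y^+)-\deg_{\mathbf S'}(Y)>(\theta-c)e .$$

This contradicts the choice of $Y$. So $e=0$, which means that $XT\subseteq Y$. □

## 3 Results

A *factor* of a word is a block of consecutive letters. We call a word *$k$-distinct* if its factors of length $k$ at different positions are different. In particular, a word is $1$-distinct when it repeats no letter.

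**Theorem 1.** *Let $\mathcal K$ be any field, let $k\ge1$, and let $u\in\Sigma^\ell$ be a $k$-distinct word over an alphabet $\Sigma$. Let $A:\Sigma\to\mathcal K^{M\times M}$. Let $U$ be a matrix with $M$ columns and $V$ a matrix with $M$ rows such that*

$$UA(v)V=0\qquad\text{for every }v\in\Sigma^\ell\text{ other than }u .$$

*Let $\rho$ be the rank of $UA(u)V$. Then*

$$M\ge\frac{(\ell+1)\rho}{2k+1}.$$

*If $\rho=1$, then also $M\ge(\ell+1)/(k+1)$.*

**Proof.** We may assume that $\rho\ge1$. If $k>\ell$, both statements follow from $M\ge\rho$, so let $k\le\ell$.

*The subspaces.* For $0\le t\le\ell$, let $L_t\subseteq E$ be the span of the rows of all the matrices $UA(v)$ with $v\in\Sigma^t$. Define

$$\pi_t(x)=xA(u_{t+1}\cdots u_\ell)V,\qquad N_t=L_t\cap\ker\pi_t .$$

By the hypothesis, $\pi_t$ sends the rows of $UA(v)$ to zero unless $v=u_1\cdots u_t$. So $\pi_t(L_t)$ is the row space of $UA(u)V$, and

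$$\dim L_t-\dim N_t=\rho .$$

Let $\mathbf L=(L_0,\ldots,L_\ell)$ and $\mathbf N=(N_0,\ldots,N_\ell)$. For a subspace $X$ put

$$\mu_t(X)=\dim\pi_t(X\cap L_t),\qquad \mu(X)=\sum_{t=0}^\ell\mu_t(X).$$

Then $0\le\mu_t(X)\le\rho$. Also $\mu_t(X)=\dim(X\cap L_t)-\dim(X\cap N_t)$, so

$$\mu(X)=\deg_{\mathbf L}(X)-\deg_{\mathbf N}(X). \tag{1}$$

*Moving $k$ steps forward.* Fix $\sigma$ with $0\le\sigma\le\ell-k$, and let $T_\sigma=A(u_{\sigma+1}\cdots u_{\sigma+k})$. For every $t\le\ell-k$ we have $L_tT_\sigma\subseteq L_{t+k}$.

Suppose in addition that $t\ne\sigma$. Since $u$ is $k$-distinct, no word

$$v\;u_{\sigma+1}\cdots u_{\sigma+k}\;u_{t+k+1}\cdots u_\ell\qquad(v\in\Sigma^t)$$

is equal to $u$. So $\pi_{t+k}$ vanishes on $L_tT_\sigma$, and

$$L_tT_\sigma\subseteq N_{t+k}.$$

This covers every index $t$ except $\sigma$ and the last $k$ indices. Put

$$c=k+1,\qquad X_\theta=\mathbf L[\theta],\qquad Y_\theta=\mathbf N[\theta-c].$$

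Lemma 3 gives $X_\theta T_\sigma\subseteq Y_\theta$. The spaces $X_\theta$ and $Y_\theta$ do not depend on $\sigma$.

It follows that $T_\sigma$ maps $X_\theta\cap L_\sigma$ into $Y_\theta\cap L_{\sigma+k}$. Since $\pi_{\sigma+k}(xT_\sigma)=\pi_\sigma(x)$, we get

$$\mu_\sigma(X_\theta)\le\mu_{\sigma+k}(Y_\theta).$$

Sum this over $\sigma=0,\ldots,\ell-k$. The $k$ remaining terms of $\mu(X_\theta)$ are each at most $\rho$. Hence for every real $\theta$,

$$\mu(X_\theta)-\mu(Y_\theta)\le k\rho . \tag{2}$$

*Comparing slopes.* Let $\alpha_1\ge\cdots\ge\alpha_M$ be the slopes of $\mathbf L$, let $\beta_1\ge\cdots\ge\beta_M$ be the slopes of $\mathbf N$, and put $\delta_i=\alpha_i-\beta_i$. Informally, $\delta_i$ is the number of positions that share the $i$-th dimension of $E$. Put $R=(\ell+1)\rho$. By Lemma 2(1),

$$\sum_i\delta_i=R. \tag{3}$$

The bound of Lemma 2(2) is an equality for $\deg_{\mathbf L}(X_\theta)$ and for $\deg_{\mathbf N}(Y_\theta)$. It is an upper bound for $\deg_{\mathbf N}(X_\theta)$ and for $\deg_{\mathbf L}(Y_\theta)$. So (1) gives

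$$\mu(X_\theta)\ge\sum_{i:\ \alpha_i>\theta}\delta_i,\qquad \mu(Y_\theta)\le\sum_{i:\ \beta_i+c>\theta}\delta_i .$$

Therefore the function

$$\varphi(\theta)=\sum_{i=1}^M\delta_i\left(I_{[\alpha_i>\theta]}-I_{[\beta_i+c>\theta]}\right)$$

satisfies $\varphi(\theta)\le\mu(X_\theta)-\mu(Y_\theta)$. We bound it in three ranges.

- For $\theta<0$ all the indicators equal $1$, so $\varphi(\theta)=0$.
- For $0\le\theta<\ell+1$ we have $\varphi(\theta)\le k\rho$, by (2).
- For $\theta\ge\ell+1$ we have $X_\theta=0$, so $\varphi(\theta)\le0$.

Integrating over the real line gives

$$\sum_i\delta_i(\delta_i-c)=\int_{-\infty}^{\infty}\varphi(\theta)\,d\theta\le k\rho(\ell+1)=kR .$$

With (3), this says that $\sum_i\delta_i^2\le(2k+1)R$. By the Cauchy–Schwarz inequality, $\sum_i\delta_i^2\ge R^2/M$. Hence $M\ge R/(2k+1)$.

*Rank one.* Let $\rho=1$, and suppose that $\delta_i>c$ for some $i$. Take $\theta=\beta_i+c$. The sets $\{j:\alpha_j>\theta\}$ and $\{j:\beta_j+c>\theta\}$ are initial segments of $\{1,\ldots,M\}$. The first contains $i$ and the second does not. So $\varphi(\theta)$ is a nonempty sum of terms $\delta_j$ with $\alpha_j>\theta\ge\beta_j+c$.

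Each of these terms exceeds $c=k+1$, while (2) gives $\varphi(\theta)\le k$. This is a contradiction. Thus every $\delta_i$ is at most $k+1$, and (3) gives $\ell+1\le(k+1)M$. □

To apply the theorem to polynomials, we use linear combinations of the matrices of the automaton as letters.

**Claim 1:** *Let $n\ge3$ and $f=A_1(x_1)\cdots A_n(x_n)$. Suppose that the values of $A_1$ are rows that span $\mathcal K^m$, the values of $A_n$ are columns that span $\mathcal K^m$, and the other $A_t$ are $m\times m$. Suppose also that there are functions $c_2,\ldots,c_{n-1}:\mathcal J\to\mathcal K$ such that, for $2\le\sigma,t\le n-1$, the matrix*

$$\sum_{x\in\mathcal J}c_\sigma(x)A_t(x)$$

*is the identity when $t=\sigma$ and is zero otherwise. Then $\mathbf{AUdim}(f)\ge(n-1)m/3$.*

**Proof.** Let $f(v)=\lambda B(v)\gamma$ on $\mathcal J^n$, with matrices of size $M$. Put $B_\sigma=\sum_xc_\sigma(x)B(x)$. Let $U$ have the rows $\lambda B(x)$ and let $V$ have the columns $B(z)\gamma$, for $x,z\in\mathcal J$. The $(x,z)$ entry of $UB_{\sigma_2}\cdots B_{\sigma_{n-1}}V$ is

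$$\sum_{x_2,\ldots,x_{n-1}}c_{\sigma_2}(x_2)\cdots c_{\sigma_{n-1}}(x_{n-1})\,f(x,x_2,\ldots,x_{n-1},z).$$

This equals $A_1(x)A_n(z)$ if $\sigma_t=t$ for every $t$, and it equals $0$ otherwise. The matrix $(A_1(x)A_n(z))_{x,z}$ has rank $m$. Now apply Theorem 1 with $\Sigma=\{2,\ldots,n-1\}$, $u=(2,\ldots,n-1)$ and $k=1$. □

**Result 1:** *Let $n\ge3$ and*

$$f=\sum_{j=1}^mp_{1j}(x_1)\cdots p_{nj}(x_n),$$

*where the $nm$ functions $p_{tj}:\mathcal J\to\mathcal K$ are linearly independent. Then, in every order of the variables,*

$$\frac{(n-1)m}{3}\le\mathbf{AUdim}(f)\le\left\lfloor\frac n2\right\rfloor m+1 .$$

**Proof.** The hypothesis does not depend on the order of the variables. The upper bound is Lemma 1.

For the lower bound, let $A_1$ be the row $(p_{1j})_j$, let $A_n$ be the column $(p_{nj})_j$, and let $A_t=\mathrm{diag}(p_{t1},\ldots,p_{tm})$ for the other $t$. By linear independence, the values of $A_1$ span $\mathcal K^m$, and so do those of $A_n$. For the same reason there are functions $c_\sigma$ with $\sum_xc_\sigma(x)p_{tj}(x)=I_{[t=\sigma]}$ for all $t$ and $j$. So Claim 1 applies. □

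For a single $\mathcal K$-monomial the value can be determined exactly.

**Result 1.1:** *If $p_1,\ldots,p_n:\mathcal J\to\mathcal K$ are linearly independent, then*

$$\mathbf{AUdim}(p_1(x_1)\cdots p_n(x_n))=\lfloor n/2\rfloor+1 .$$

**Proof.** Let $\lambda B(v)\gamma$ represent the product with matrices of size $M$. Choose $c_1,\ldots,c_n$ with $\sum_xc_\sigma(x)p_t(x)=I_{[t=\sigma]}$, and put $B_\sigma=\sum_xc_\sigma(x)B(x)$. Then $\lambda B_{\sigma_1}\cdots B_{\sigma_n}\gamma$ is $1$ for the sequence $(1,\ldots,n)$ and $0$ for every other sequence. The last statement of Theorem 1 gives $M\ge(n+1)/2$, that is, $M\ge\lfloor n/2\rfloor+1$. Lemma 1 gives equality. □

The lower bound in this special case also follows from [1]. If $n\ge2M$, the alternating sum of the products $B_{\sigma_1}\cdots B_{\sigma_n}$ over all permutations is zero, yet multiplying it by $\lambda$ and $\gamma$ gives $1$.

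For sparse polynomials, a much smaller domain than that of Result 1 is enough.

**Result 1.2:** *Let $n\ge3$, and let $\mathcal J\subseteq\mathcal K$ have at least $\max(n-1,m)$ elements. The polynomial*

$$f=x_2x_3^2\cdots x_{n-1}^{n-2}\sum_{j=0}^{m-1}(x_1x_n)^j$$

*has $m$ monomials, and on $\mathcal J^n$ it satisfies $\mathbf{AUdim}(f)\ge(n-1)m/3$.*

**Proof.** Let $A_1(x)=(1,x,\ldots,x^{m-1})$ and let $A_n(x)$ be its transpose. For $2\le t\le n-1$, let $A_t(x)$ be $x^{t-1}$ times the identity. The powers of $x$ with exponent less than $|\mathcal J|$ are linearly independent on $\mathcal J$. This gives all the hypotheses of Claim 1. □

Over a small domain we apply Theorem 1 with a larger value of $k$.

**Claim 2:** *Let $u\in\mathcal J^\ell$ be $k$-distinct. Let $x,y,z$ be consecutive blocks of variables, with $y$ of length $\ell$, and let*

$$f(x,y,z)=g(x,z)\,I_{[y=u]}.$$

*If the matrix $(g(x,z))_{x,z}$ has rank $\rho$, then $\mathbf{AUdim}(f)\ge(\ell+1)\rho/(2k+1)$.*

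**Proof.** Let $f(v)=\lambda A(v)\gamma$. Let $U$ have the rows $\lambda A(x)$ and let $V$ have the columns $A(z)\gamma$. Then $UA(y)V$ is the matrix of $g$ when $y=u$, and it is zero for every other $y$. Theorem 1 gives the bound. □

We use the existence of de Bruijn words [8]. Over an alphabet of size $r\ge2$, for every $k\ge1$, there is a word of length $r^k+k-1$ in which each word of length $k$ occurs exactly once. Its prefixes give $k$-distinct words of every length up to $r^k$.

**Result 2:** *Let $\mathcal K$ be any field, let $|\mathcal J|=r\ge2$, and let $n\ge2$ and $m\ge1$. Put $a=\lceil\log_rm\rceil$ and suppose that $2a\le n$. Then*

$$\frac{(n-2a+1)\,m}{2\lceil\log_rn\rceil+1}\ \le\ \max\{\mathbf{AUdim}(f):\mathbf{AUdim}^\star(f)\le m\}\ \le\ \left\lfloor\frac n2\right\rfloor m+1,$$

*where $f$ ranges over the functions from $\mathcal J^n$ to $\mathcal K$. The lower bound holds for the indicator function of an explicit set of $m$ words.*

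**Proof.** The upper bound is Lemma 1. For the lower bound put $k=\lceil\log_rn\rceil$. Let $u$ be a $k$-distinct word of length $n-2a$, and let $W\subseteq\mathcal J^a$ have $m$ elements. Let $f$ be the indicator function of

$$\{xux:x\in W\}.$$

It is a sum of $m$ $\mathcal K$-monomials, so $\mathbf{AUdim}^\star(f)\le m$. It has the form of Claim 2 with $g(x,z)=I_{[x=z\in W]}$, whose matrix has rank $m$. □

When $r\ge\max(n,m)$, the lower bound is at least $(n-1)m/3$. More generally, if $r\ge n^\varepsilon$ for a fixed $\varepsilon>0$ and $m\le r^{n/3}$, the maximum in Result 2 is $\Theta(nm)$. For $r=2$ we get the following.

**Result 2.1:** *For $m\le2^{n/3}$ there is an XOR of $m$ terms in $n$ boolean variables whose AU-dimension, in the order $x_1,\ldots,x_n$, is $\Omega(nm/\log n)$ over every field.*

**Proof.** Each of the $m$ words in Result 2 is the only satisfying assignment of a term. These terms are disjoint, so $f$ is their XOR. Finally, $a\le\lceil n/3\rceil$, so $n-2a+1=\Omega(n)$. □

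These bounds apply to every exact learning algorithm whose final hypothesis is a multiplicity automaton reading the word $x_1\cdots x_n$, whatever its queries and running time. On the targets of Results 1 and 1.2, such an algorithm must output dimension $\Omega(nm)$. The dimension obtained in [3] is therefore optimal for these targets, up to a constant factor. The bounds do not restrict algorithms that use other kinds of hypotheses.

## 4 The AU-Dimension of Decision Trees

Consider decision trees over $[n]$ with conditions $x_i\in P$ in the nodes. It is shown in [3, Result 4.2] that such a tree with $s$ leaves is a sum of at most $s$ $\mathcal K$-monomials. By Lemma 1, its AU-dimension is at most $\lfloor n/2\rfloor s+1$.

The monomials of a tree share many of their factors, so one might hope for a bound close to $n+s$. This fails already for "less than" conditions. In both results below the variables are read in the order $x_1,\ldots,x_n$.

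**Result 4.1** *For $n\ge3$ there is a decision tree on $n$ variables over $[n]$, with at most $5n$ conditions of the form $x_i<b$, whose AU-dimension is at least $n(n-1)/3$ over every field. Every tree of this size has AU-dimension $O(n^2)$.*

**Proof.** Let

$$f=I_{[x_1=x_n]}\prod_{i=2}^{n-1}I_{[x_i=i]} .$$

A tree for $f$ first checks that $x_i=i$ for $2\le i\le n-1$, with two conditions for each $i$. It then finds the value of $x_1$ with $n-1$ conditions. For each of the $n$ possible values, it checks with at most two more conditions that $x_n$ has the same value. This uses fewer than $5n$ conditions.

The word $(2,\ldots,n-1)$ is $1$-distinct, and the matrix of $I_{[x_1=x_n]}$ has rank $n$. So Claim 2 gives the lower bound. The upper bound follows from Lemma 1, as noted above. □

**Result 4.2** *For $n\ge3$ there is a decision tree on $n$ boolean variables, with at most $4n/3$ internal nodes, whose AU-dimension is $\Omega(n^2/\log n)$ over every field.*

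**Proof.** Let $m=2^a$ be the largest power of two that is at most $n/3$, so that $m>n/6$. Split the variables into consecutive blocks $x,y,z$ of lengths $a$, $\ell=n-a-m$ and $m$. Then $\ell\ge n/3$.

Let $u\in\{0,1\}^\ell$ be $k$-distinct for $k=\lceil\log_2n\rceil$. Index the variables of $z$ by $\{0,1\}^a$, and put

$$f(x,y,z)=z_x\,I_{[y=u]} .$$

A tree checks that $y=u$, then reads $x$, and then reads $z_x$. It has $\ell+(m-1)+m\le4n/3$ internal nodes.

The matrix $(z_x)_{x,z}$ has rank $m$, because the columns at which $z$ is a unit vector form an identity matrix. Claim 2 gives

$$\mathbf{AUdim}(f)\ge\frac{n^2}{18\,(2\lceil\log_2n\rceil+1)} .\qquad\Box$$
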